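\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\title{A Square-Root Threshold for the Markovian Iteration of $Z$-Coupled FBSDEs}
\author{Claude}
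\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the Markovian iteration for forward-backward stochastic differential equations (FBSDEs) with drift $b(t,X_t,Y_t,Z_t)$ needs a short horizon or weak coupling when the noise is additive and uniformly elliptic. For Lipschitz coefficients, the answer depends on the growth of $b$ in $z$. If $b$ is bounded in $(t,x,y)$ and grows at most like $\sqrt{|z|\log|z|}$, the iteration converges on every horizon and in every dimension, uniformly over small step sizes $h$. With additional regularity of the coefficients and of the decoupling field, the mean-square error after $m$ iterations is $O(h+(C/m)^m)$.

The exponent $1/2$ cannot be increased. In two space dimensions, we construct a smooth Lipschitz drift $b(z)=O(\sqrt{|z|}\log^6|z|)$ such that, with zero driver and terminal function $x_1+\sin x_2$, the FBSDE has a smooth decoupling field on every horizon. The error tends to zero if first $m\to\infty$ and then $h\to0$. In the opposite order it does not, for any horizon $T>1$ and any initial state. Whether this can happen in one space dimension, or with bounded data, is left open.
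\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

In this paper, we consider coupled FBSDEs with additive noise,
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\dd s+\int_0^t\sigma(s)\dd W_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\dd s-\int_t^T Z_s\dd W_s.
\end{aligned}
\right.
\end{equation}
Here $W$ is a $d_3$-dimensional Brownian motion and the coefficients are deterministic Borel functions. A solution is a square-integrable triple with values in $\R^{d_1}\times\R^{d_2}\times\R^{d_2\times d_3}$, adapted to the augmented filtration of $W$. Writing $\nabla u$ for the Jacobian matrix, the associated parabolic system is
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\sigma\sigma^\top:\nabla^2u+\nabla u\,b(t,x,u,v)+f(t,x,u,v)=0,
\qquad v=\nabla u\,\sigma,\qquad u(T,\cdot)=g .
\end{equation}
A sufficiently regular solution provides decoupling fields: $Y_t=u(t,X_t)$ and $Z_t=v(t,X_t)$.

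Contraction arguments solve \eqref{eq:fbsde} on short horizons, or under weak coupling or monotonicity \cite{Ant93,PT99}. When the noise is nondegenerate, these restrictions can be replaced by regularity and growth conditions \cite{MPY94,Del02}. Some numerical methods are known to share this advantage. Delarue and Menozzi \cite{DM06} treat arbitrary horizons by updating the fields one time step at a time on a spatial grid. Bender and Flierl \cite{BF26} have recently obtained an a posteriori estimate for a deep BSDE method with bounded $Z$-dependent drift, without any smallness condition.

The Markovian iteration of Bender and Zhang \cite{BZ08} updates the fields on the whole interval at once. It inserts the current fields into the forward equation, solves the resulting decoupled FBSDE, and reads off new fields. Its convergence was proved in \cite{BZ08} for $Y$-coupling, under smallness or monotonicity conditions. Huang and Oosterlee \cite{HO25} extended the analysis to the $Z$-coupled equation \eqref{eq:fbsde}, in one dimension, by Gaussian smoothing. Their result uses nondegenerate noise, yet it still requires contraction conditions that express a short horizon or weak coupling. This raises the question studied here: does the Markovian iteration converge whenever nondegenerate noise makes the FBSDE well posed?

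We show that it does not, and we identify the critical growth of the drift. For $\kappa\geq0$, consider the condition
\begin{equation}\label{eq:growth}
|b(t,x,y,z)|\leq K(1+|z|)^{1/2}\log^{\kappa}(e+|z|)\qquad\text{for all }t,x,y,z. \tag{$\mathrm G_\kappa$}
\end{equation}
For Lipschitz coefficients and uniformly elliptic $\sigma$, condition $(\mathrm G_{1/2})$ implies convergence on every horizon, in every dimension, uniformly over small step sizes $h$ (Theorem~\ref{thm:iteration}). If the coefficients are also $1/2$-H\"older in time and \eqref{eq:pde} has a classical solution with bounded first and second spatial derivatives, the total mean-square error after $m$ iterations is $O(h+(C/m)^m)$ (Corollary~\ref{cor:total}).

Our main result, Theorem~\ref{thm:divergence}, is that this fails under $(\mathrm G_6)$, and hence under the bound $K(1+|z|)^\alpha$ for any $\alpha>1/2$. The example has two space dimensions, scalar $Y$, $\sigma=I$, $f=0$, $g(x)=x_1+\sin x_2$, and a smooth Lipschitz drift depending on $z$ alone. Its decoupling field is smooth with bounded derivatives. Nevertheless, for every $T>1$ and every $x_0$, the error stays away from zero when $h\to0$ and then $m\to\infty$. For each $T\in[1,2]$ there is even an initial state at which the $m$-th approximation of $Y_0$ is at least $m!$ in the limit $h\to0$, for all $m\geq2$. Thus the smallness conditions of \cite{HO25} cannot be dropped from a multidimensional version of their error bound.

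We know of no earlier proof of divergence of the Markovian iteration for a well-posed nondegenerate Lipschitz FBSDE. A failure of the deep BSDE method under strong $Z$-coupling was observed numerically in \cite{AAO23}. For Newton's method, which uses a different linearization, global convergence for viscous Hamilton--Jacobi equations is proved in \cite{GGKTZ26} after the Hamiltonian is cut off at large gradients. Our example concerns precisely the large gradients that such a cutoff removes.

Several tools come from earlier work. The Gaussian representation of the discrete $Z$-field, and its use in a discrete Duhamel formula, are from \cite{HO25}. The one-step backward estimate is a variant of those in \cite{BZ08,HO25}. Square-root factorial rates are known for Picard iterations of decoupled BSDEs \cite{HKN21}, and trapping of diffusions in deep wells is classical \cite{FW12}. The new ingredients are a gradient bound that is quadratic in the size of the frozen drift, and a construction in which this bound is attained, up to logarithms, at every iteration.

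Section~\ref{sec2} describes the scheme. Section~\ref{sec3} proves convergence under $(\mathrm G_{1/2})$, and Section~\ref{sec4} constructs the divergent example. Section~\ref{sec5} concludes, and the appendix proves two auxiliary lemmas.

\section{The Markovian iteration as a map on drifts}\label{sec2}

Let $\pi=\{t_i=ih:0\leq i\leq N\}$ with $h=T/N$, and put $\sigma_i=\sigma(t_i)$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Given bounded Borel functions $\mu=(\mu_i)_{i<N}$, define fields by $u_N=g$ and
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
v_i(x)&=h^{-1}\E\bigl[u_{i+1}(x+h\mu_i(x)+\sigma_i\Delta W_i)\Delta W_i^\top\bigr],\\
u_i(x)&=\E\bigl[u_{i+1}(x+h\mu_i(x)+\sigma_i\Delta W_i)\bigr]+hf(t_i,x,u_i(x),v_i(x)).
\end{aligned}
\right.
\end{equation}
We call the result the \emph{sweep} with drift $\mu$ and denote it by $S^\pi\mu$. The Markovian iteration of \cite{HO25} starts from $u_i^{\pi,0}=v_i^{\pi,0}=0$, $i<N$, and continues by
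\begin{equation}\label{eq:iteration}
\mu_i^{\pi,m}(x)=b\bigl(t_i,x,u_i^{\pi,m}(x),v_i^{\pi,m}(x)\bigr),
\qquad (u^{\pi,m+1},v^{\pi,m+1})=S^\pi\mu^{\pi,m}.
\end{equation}
For $m\geq1$, the approximating processes are given by $X_0^{\pi,m}=x_0$ and
\[
X_{i+1}^{\pi,m}=X_i^{\pi,m}+h\mu_i^{\pi,m-1}(X_i^{\pi,m})+\sigma_i\Delta W_i,\qquad
Y_i^{\pi,m}=u_i^{\pi,m}(X_i^{\pi,m}),\qquad
\widehat Z_i^{\pi,m}=v_i^{\pi,m}(X_i^{\pi,m}).
\]
As in \cite{BZ08,HO25}, their error is measured by
\[
\Err(\pi,m)=\max_{i<N}\E\Bigl[\sup_{t\in[t_i,t_{i+1}]}\bigl(|X_t-X_i^{\pi,m}|^2+|Y_t-Y_i^{\pi,m}|^2\bigr)\Bigr]
+\sum_{i<N}\E\int_{t_i}^{t_{i+1}}|Z_t-\widehat Z_i^{\pi,m}|^2\dd t .
\]

Set $\G_i\varphi(x)=\E[\varphi(x+\sigma_i\Delta W_i)]$. For any family of fields, a bar denotes one smoothing step: $\bar u_i=\G_iu_{i+1}$. Gaussian integration by parts turns \eqref{eq:scheme} into
\begin{equation}\label{eq:gauss}
v_i(x)=\nabla\bar u_i(x+h\mu_i(x))\,\sigma_i,\qquad
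u_i(x)=\bar u_i(x+h\mu_i(x))+hf(t_i,x,u_i(x),v_i(x)).
\end{equation}
We estimate $\nabla\bar u_i$ in terms of the size of $\mu$ alone, so that no Lipschitz bounds for the iterates are needed.

The critical exponent can be guessed as follows. A drift of size $B$ can move the state by a distance of order $B$. Since $g$ is only Lipschitz, this can change $u$ by order $B$. Diffusion dominates such a drift only on lengths below $1/B$, so gradients of order $B^2$ are possible. If $b$ grows like $|z|^\alpha$, the next drift may then have size $B^{2\alpha}$.

\section{Convergence analysis}\label{sec3}

Section~\ref{sec31} states the assumptions and basic estimates. Section~\ref{sec32} bounds the iterates, Section~\ref{sec33} proves their convergence, and Section~\ref{sec34} adds the time-discretization error.

\subsection{Preliminaries}\label{sec31}

The next two assumptions hold throughout, with a constant $K\geq1$. We always take $Kh\leq1/2$, so that the implicit equation in \eqref{eq:scheme} has a unique solution.

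\begin{assumption}\label{ass1}
The functions $b,f,g$ are $K$-Lipschitz in each of the variables $x,y,z$, and $|b(t,0,0,0)|+|f(t,0,0,0)|+|g(0)|\leq K$.
\end{assumption}

\begin{assumption}\label{ass2}
For all $t\in[0,T]$, $|\sigma(t)|\leq K$ and $\sigma(t)\sigma(t)^\top\geq K^{-2}I$.
\end{assumption}

Unless further dependence is indicated, $C$ depends only on $K$, $T$ and the dimensions. With $\langle x\rangle=1+|x|$, we use the norms
\[
\|\varphi\|=\sup_x|\varphi(x)|,\qquad
\|\varphi\|_*=\sup_x\frac{|\varphi(x)|}{\langle x\rangle},\qquad
[\varphi]_\lambda=\max_{i<N}e^{-\lambda(T-t_i)}\|\varphi_i\|_*,
\]
the last one for families $(\varphi_i)$. For $i<j$, the operator $\G_{i,j}=\G_i\cdots\G_{j-1}$ is convolution with a Gaussian density whose covariance is comparable to $(t_j-t_i)I$. Differentiating the density gives
\begin{equation}\label{eq:kernel}
\begin{gathered}
\|\nabla\G_{i,j}\varphi\|\leq\frac{C\|\varphi\|}{\sqrt{t_j-t_i}},\qquad
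\|\G_{i,j}\varphi\|_*+\|\nabla\G_{i,j}\varphi\|_*\leq\frac{C\|\varphi\|_*}{\sqrt{t_j-t_i}},\\
\|\nabla^2\G_i\varphi\|\leq C\min\bigl\{h^{-1}\|\varphi\|,\ h^{-1/2}\Lip(\varphi)\bigr\}.
\end{gathered}
\end{equation}
The following estimate is proved in the appendix.

\begin{lemma}[One backward step]\label{lem:step}
For $k=1,2$, let $x^k\in\R^{d_1}$, let $\eta^k$ be a square-integrable random vector, and let $z^k=h^{-1}\E[\eta^k\Delta W_i^\top]$ and $y^k=\E\eta^k+hf(t_i,x^k,y^k,z^k)$. Then
\[
|y^1-y^2|\leq(1+Ch)\|\eta^1-\eta^2\|_{L^2}+Ch|x^1-x^2|.
\]
\end{lemma}

\subsection{A quadratic gradient bound and an invariant class}\label{sec32}

\begin{lemma}[Gradient bound]\label{lem:gradient}
Let $M_0\geq\dots\geq M_{N-1}\geq1$ and $I_i=h\sum_{j=i}^{N-1}M_j$. If $\|\mu_i\|\leq M_i$ for all $i$, then $(u,v)=S^\pi\mu$ has linear growth and
\begin{equation}\label{eq:gradient}
\|\nabla\bar u_i\|+\|v_i\|\leq C(1+M_iI_i),\qquad \|\nabla^2\bar u_i\|\leq C(M_0)h^{-1/2}.
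\end{equation}
The constant in the first inequality does not depend on the numbers $M_j$.
\end{lemma}

\begin{proof}
Let $(\rho,\varrho)=S^\pi0$. Lemma~\ref{lem:step} gives $\Lip(\rho_i)\leq(1+Ch)\Lip(\rho_{i+1})+Ch$. Hence $\Lip(\rho_i)$, $\|\nabla\bar\rho_i\|$ and $\|\varrho_i\|$ are bounded by $C$. For $e_i=u_i-\rho_i$, the same lemma gives $\|e_i\|\leq(1+Ch)(\|e_{i+1}\|+ChM_i)$. Since $e_N=0$,
\begin{equation}\label{eq:ebound}
\|e_i\|\leq CI_i.
\end{equation}
In particular, $u_i$ has linear growth and $a_i=\|\nabla\bar u_i\|$ is finite. By \eqref{eq:gauss}, $e_j=\G_je_{j+1}+hr_j$, where
\[
r_j(x)=h^{-1}\bigl[\bar u_j(x+h\mu_j(x))-\bar u_j(x)\bigr]+f(t_j,x,u_j(x),v_j(x))-f(t_j,x,\rho_j(x),\varrho_j(x)).
\]
Using \eqref{eq:ebound}, $I_j\leq TM_j$ and $\|v_j\|\leq Ka_j$, we obtain $\|r_j\|\leq CM_j(1+a_j)$.

Fix $i$ and choose $k\geq i$ with $a_k=\max_{j\geq i}a_j$. For $\varepsilon\in(0,1)$, put $\tau=\varepsilon^2M_i^{-2}$ and $l=\min\{k+\lceil\tau/h\rceil,N\}$. Then
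\[
\bar u_k=\bar\rho_k+\G_{k,l}e_l+h\sum_{k<j<l}\G_{k,j}r_j .
\]
Either $l=N$ and $e_l=0$, or $t_l-t_k\geq\tau$. Moreover, $h\sum_{k<j<l}(t_j-t_k)^{-1/2}\leq2\sqrt\tau$, the sum being empty if $\tau\leq h$. Thus \eqref{eq:kernel} yields
\[
a_k\leq C+C\varepsilon^{-1}M_iI_i+C\varepsilon(1+a_k).
\]
Choosing $C\varepsilon\leq1/2$ proves the first inequality in \eqref{eq:gradient}.

For $j<N$, we now know that $u_j=(\rho_j+\bar u_j-\bar\rho_j)+hr_j$ is the sum of a $C(M_0)$-Lipschitz function and a function bounded by $C(M_0)h$. The same is true of $u_N=g$. The last estimate in \eqref{eq:kernel} gives the second inequality.
\end{proof}

Let $\Psi$ be the map that sends $\mu$ to the drift $\bigl(b(t_i,\cdot,u_i,v_i)\bigr)_{i<N}$, where $(u,v)=S^\pi\mu$. Thus $\mu^{\pi,m+1}=\Psi\mu^{\pi,m}$.

\begin{proposition}[Invariant class]\label{prop:invariant}
Assume $(\mathrm G_{1/2})$. There is a decreasing function $M:[0,T]\to[K,\infty)$ such that, whenever $hM(0)\leq1$, the set $\mathcal M=\{\mu:\|\mu_i\|\leq M(t_i)\text{ for all }i<N\}$ contains $\mu^{\pi,0}$ and is invariant under $\Psi$.
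\end{proposition}

\begin{proof}
For $\Lambda\geq\max\{e,K\}$, define $R$ by $\log R(t)=e^{\Lambda(T-t)}\log\Lambda$, and set
\[
M=-R'=\Lambda R\log R .
\]
Then $M$ is decreasing and $\Lambda\leq M\leq R^3$. In particular, $\|\mu_i^{\pi,0}\|\leq K\leq M(t_i)$. With $M_i=M(t_i)$, we have
\[
I_i\leq hM(0)+\int_{t_i}^TM(t)\dd t\leq2R(t_i).
\]
For $\mu\in\mathcal M$, Lemma~\ref{lem:gradient} therefore gives $\|v_i\|\leq CM_iR(t_i)\leq CR(t_i)^4$. By $(\mathrm G_{1/2})$,
\[
\|(\Psi\mu)_i\|^2\leq C_1M_iR(t_i)\log R(t_i)=C_1\Lambda^{-1}M_i^2,
\]
where $C_1$ does not depend on $\Lambda$. It remains to take $\Lambda\geq C_1$.
\end{proof}

\subsection{Convergence of the Markovian iteration}\label{sec33}

We allow residuals in the next lemma, because it will also be applied to solutions of differential equations. A family $(u',v')$ of linear growth with $u'_N=g$ is an \emph{$\varepsilon$-approximate sweep} with drift $\mu'$ if it satisfies the two identities \eqref{eq:gauss}, with $\mu'$ in place of $\mu$, up to errors whose $\|\cdot\|_*$-norms are at most $\varepsilon$ and $h\varepsilon$, respectively.

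\begin{lemma}[Stability of a sweep]\label{lem:stability}
Let $\mu$ and $\mu'$ be bounded by a constant $\bar M\geq1$. Let $(u,v)=S^\pi\mu$, and let $(u',v')$ be an $\varepsilon$-approximate sweep with drift $\mu'$. There are $C_2,\lambda_0\geq1$, depending also on $\bar M$, such that for all $\lambda\geq\lambda_0$,
\[
[u-u']_\lambda+[v-v']_\lambda\leq C_2\bigl(h^{1/2}+\lambda^{-1/2}\bigr)[\mu-\mu']_\lambda+C_2\varepsilon .
\]
\end{lemma}

\begin{proof}
Write $\delta$ for the difference between unprimed and primed quantities, and put $p_i=\|\delta\bar u_i\|_*+\|\nabla\delta\bar u_i\|_*$. Constants may depend on $\bar M$. By \eqref{eq:gauss} and the second estimate in \eqref{eq:gradient},
\begin{equation}\label{eq:dv}
\|\delta v_i\|_*\leq C\bigl(h^{1/2}\|\delta\mu_i\|_*+p_i+\varepsilon\bigr).
\end{equation}
Define $s_i$ by $\delta u_i=\delta\bar u_i+hs_i$. Up to the residual, $hs_i(x)$ equals
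\[
\bigl[\bar u_i(x+h\mu_i(x))-\bar u_i(x+h\mu_i'(x))\bigr]+\bigl[\delta\bar u_i(x+h\mu'_i(x))-\delta\bar u_i(x)\bigr]+h\,\delta f_i(x),
\]
where $\delta f_i$ is the difference of the drivers. Hence \eqref{eq:gradient} and \eqref{eq:dv} give
\[
\|s_i\|_*\leq C(\|\delta\mu_i\|_*+p_i+\varepsilon)+K\|\delta u_i\|_* .
\]
Since $\|\delta u_i\|_*\leq p_i+h\|s_i\|_*$ and $Kh\leq1/2$, the last term can be absorbed.

Now $\delta\bar u_i=h\sum_{i<j<N}\G_{i,j}s_j$, and $h\sum_{k\geq1}(kh)^{-1/2}e^{-\lambda kh}\leq2\lambda^{-1/2}$. By \eqref{eq:kernel}, the finite quantity $P=\max_ie^{-\lambda(T-t_i)}p_i$ satisfies
\[
P\leq C\lambda^{-1/2}\bigl([\delta\mu]_\lambda+P+\varepsilon\bigr).
\]
For large $\lambda$ we absorb $P$, and insert the result into the bounds for $\delta u_i$ and $\delta v_i$.
\end{proof}

\begin{theorem}[Convergence on an arbitrary horizon]\label{thm:iteration}
Let Assumptions~\ref{ass1}--\ref{ass2} and $(\mathrm G_{1/2})$ hold, and let $T>0$. There are $h_0,C>0$ such that, for $h\leq h_0$, the iteration \eqref{eq:iteration} has a fixed point $(u^\pi,v^\pi)$ and
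\[
\max_{i<N}\bigl(\|u_i^{\pi,m}-u_i^\pi\|_*+\|v_i^{\pi,m}-v_i^\pi\|_*\bigr)\leq C^m\Bigl(h+\frac1m\Bigr)^{m/2},\qquad m\geq1 .
\]
\end{theorem}

\begin{proof}
The set $\mathcal M$ is complete for each norm $[\,\cdot\,]_\lambda$. By Lemma~\ref{lem:stability} with $\bar M=M(0)$ and $\varepsilon=0$, the map $\Psi$ is Lipschitz on $\mathcal M$ with constant $\vartheta_\lambda=KC_2(h^{1/2}+\lambda^{-1/2})$, for every $\lambda\geq\lambda_0$. Choose $\lambda_1\geq\lambda_0$ and $h_0\leq1/M(0)$ such that $\vartheta_{\lambda_1}\leq1/2$ for $h\leq h_0$. Then $\Psi$ has a fixed point $\mu^\pi\in\mathcal M$, and we set $(u^\pi,v^\pi)=S^\pi\mu^\pi$. For every $\lambda\geq\lambda_0$,
\[
[u^{\pi,m}-u^\pi]_\lambda+[v^{\pi,m}-v^\pi]_\lambda\leq\vartheta_\lambda[\mu^{\pi,m-1}-\mu^\pi]_\lambda\leq2M(0)\vartheta_\lambda^m .
\]
Take $\lambda=m\lambda_1$. Removing the time weight costs a factor $(e^{\lambda_1T})^m$.
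\end{proof}

\begin{remark}[Growth in the other variables]
Unlike the small-coupling result of \cite{HO25}, Theorem~\ref{thm:iteration} requires $b$ to be bounded in $(x,y)$. Some restriction is necessary. In one dimension, with $b=y$, $f=0$, $g(x)=x$ and $T=1$, any solution satisfies $Y_0=x_0+Y_0$, so none exists for $x_0\neq0$.
\end{remark}

\subsection{Convergence of the time discretization}\label{sec34}

As in \cite{HO25}, comparison with the continuous solution uses further regularity. Let $\mathcal C$ be the class of functions $U\in C^{1,2}([0,T)\times\R^{d_1})$ such that $U$ and $\nabla U$ are continuous up to $t=T$, and $\nabla U$ and $\nabla^2U$ are bounded.

\begin{assumption}\label{ass3}
The coefficients $b,f,\sigma$ are $1/2$-H\"older in $t$, uniformly in $(x,y,z)$.
\end{assumption}

\begin{assumption}\label{ass4}
Equation \eqref{eq:pde} has a solution $u\in\mathcal C$.
\end{assumption}

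Under these assumptions, \eqref{eq:fbsde} has a solution with $Y_t=u(t,X_t)$ and $Z_t=v(t,X_t)$. It is unique by the argument of \cite{MPY94}: for any solution, the pair $(Y_t-u(t,X_t),Z_t-v(t,X_t))$ solves a BSDE with zero terminal value and a driver bounded by a multiple of its own norm.

Constants may now depend on the additional regularity bounds. We call a function $\varphi$ \emph{regular} if
\[
|\varphi(t,x)-\varphi(s,x')|\leq C\bigl(|x-x'|+\langle x\rangle|t-s|^{1/2}\bigr).
\]
The next lemma is proved in the appendix. Like Lemmas~\ref{lem:gradient} and~\ref{lem:stability}, it does not use \eqref{eq:growth}.

\begin{lemma}[Consistency]\label{lem:consistency}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, let $\nu(t,x)$ be bounded, and let $U\in\mathcal C$ solve
\[
\partial_tU+\tfrac12\sigma\sigma^\top:\nabla^2U+\nabla U\,\nu+f(t,x,U,V)=0,\qquad V=\nabla U\,\sigma,\qquad U(T,\cdot)=g.
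\]
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The functions $U$, $\nabla U$ and $V$ are regular.
\item If $\nu$ is regular, the grid values of $(U,V)$ form a $C\sqrt h$-approximate sweep with drift $(\nu(t_i,\cdot))_{i<N}$.
\item Let $\nu$ be regular, and let $\|\mu_i\|\leq\bar M$ and $\|\mu_i-\nu(t_i,\cdot)\|_*\leq\varepsilon$ for all $i$. The diffusion $X$ with drift $\nu$ and the Euler chain $\widehat X$ with drift $\mu$, both started at $x_0$, satisfy
\[
\max_{i<N}\E\sup_{t\in[t_i,t_{i+1}]}|X_t-\widehat X_i|^2\leq C(\bar M)\langle x_0\rangle^2(h+\varepsilon^2).
\]
\end{enumerate}
\end{lemma}

\begin{corollary}[Total error]\label{cor:total}
Let Assumptions~\ref{ass1}--\ref{ass4} and $(\mathrm G_{1/2})$ hold. There are $h_0,C>0$ such that, for $h\leq h_0$,
\begin{equation}\label{eq:fielderror}
\max_{i<N}\bigl(\|u_i^\pi-u(t_i,\cdot)\|_*+\|v_i^\pi-v(t_i,\cdot)\|_*\bigr)\leq C\sqrt h,
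\end{equation}
and, for all $x_0$ and $m\geq1$,
\begin{equation}\label{eq:total}
\Err(\pi,m)\leq C\langle x_0\rangle^2\bigl(h+(C/m)^m\bigr).
\end{equation}
\end{corollary}

\begin{proof}
The drift $\nu=b(t,x,u,v)$ is bounded, and it is regular by Lemma~\ref{lem:consistency}(i). Apply Lemma~\ref{lem:stability} to $S^\pi\mu^\pi$ and the grid values of $(u,v)$. The quantity $E=[u^\pi-u]_\lambda+[v^\pi-v]_\lambda$ satisfies $E\leq KC_2(h^{1/2}+\lambda^{-1/2})E+C\sqrt h$. Fixing $\lambda$ large and $h_0$ small gives \eqref{eq:fielderror}.

Suppose that $\mu^{\pi,m-1}$, $u^{\pi,m}$ and $v^{\pi,m}$ are within $\varepsilon$ of the grid values of $\nu$, $u$ and $v$ in $\|\cdot\|_*$. Lemma~\ref{lem:consistency}(i) and (iii) then give
\begin{equation}\label{eq:transfer}
\Err(\pi,m)\leq C\langle x_0\rangle^2(h+\varepsilon^2),
\end{equation}
where $C$ depends on the iterates only through a bound for $\mu^{\pi,m-1}$. We have $C^m(h+1/m)^{m/2}\leq(2C^2h)^{m/2}+(2C^2/m)^{m/2}$. Hence, for small $h$ and $m\geq2$, Theorem~\ref{thm:iteration} at the indices $m-1$ and $m$ allows $\varepsilon=C\sqrt h+(C/m)^{m/2}$, with a larger $C$. For $m=1$, a constant $\varepsilon$ suffices.
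\end{proof}

\section{Divergence beyond square-root growth}\label{sec4}

Throughout this section, $d_1=d_3=2$, $d_2=1$, and
\begin{equation}\label{eq:data}
\sigma=I,\qquad f=0,\qquad g(x_1,x_2)=x_1+\sin x_2,\qquad b(z)=\bigl(\gamma(z_2),\beta(z_2)\bigr)^\top .
\end{equation}

\begin{theorem}[Divergence]\label{thm:divergence}
There are $\beta,\gamma\in C^\infty(\R)$, with bounded derivatives of every positive order, such that the data \eqref{eq:data} satisfy $(\mathrm G_6)$, satisfy Assumptions~\ref{ass1}--\ref{ass4} for every $T>0$, and have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every $T\in[1,2]$ there is an initial state $x_0$ such that, for all $m\geq2$,
\[
\lim_{h\to0}Y_0^{\pi,m}\geq m!\qquad\text{and}\qquad\lim_{h\to0}|\widehat Z_0^{\pi,m}|\geq m!\,.
\]
\item For every $T>1$ and every $x_0$, $\displaystyle\ \liminf_{m\to\infty}\,\liminf_{h\to0}\,\Err(\pi,m)>0$.
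\item For every $T>0$ and every $x_0$, $\displaystyle\ \lim_{h\to0}\,\limsup_{m\to\infty}\,\Err(\pi,m)=0$.
\end{enumerate}
\end{theorem}

Part (ii) excludes every estimate $\Err(\pi,m)\leq\omega(h)+\varepsilon_m$ with $\omega(h)\to0$ and $\varepsilon_m\to0$. Part (iii) shows that the failure is not detected by iterating to convergence on a fixed fine grid.

\subsection{The continuous iteration}\label{sec41}

The continuous-time iterates for \eqref{eq:data} have the form $x_1+\phi^m(T-t,x_2)$. In the arguments of $\phi^m$ and related functions, $t$ denotes time to maturity and $x\in\R$ stands for $x_2$. With $\phi^0=0$ and $w^m=\phi^m_x$, the iteration reads
\begin{equation}\label{eq:cont}
\phi^{m+1}_t=\tfrac12\phi^{m+1}_{xx}+\beta(w^m)\phi^{m+1}_x+\gamma(w^m),\qquad\phi^{m+1}(0,x)=\sin x .
\end{equation}
Each step is a linear problem
\begin{equation}\label{eq:linear}
\phi_t=\tfrac12\phi_{xx}+\mu\phi_x+c,\qquad\phi(0,x)=\sin x,
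\end{equation}
whose coefficients and solution are smooth and periodic in $x$, always with the period of the sine. The \emph{particle started from $(t,x)$} is the scalar diffusion
\[
\mathrm dX_r=\mu(t-r,X_r)\dd r+\mathrm dW_r,\qquad X_0=x,\qquad 0\leq r\leq t .
\]
We say that it lies in a space-time region if $(t-r,X_r)$ does. For any smooth periodic initial data, the process $\phi(t-r,X_r)+\int_0^rc(t-r',X_{r'})\dd r'$ is a bounded martingale.

We record an explicit form of the quadratic gradient bound:
\begin{equation}\label{eq:upper}
B\geq1,\quad|\mu|\leq B,\quad|c|\leq2B\qquad\Longrightarrow\qquad|\phi_x|\leq42B^2\quad\text{on }[0,2]\times\R .
\end{equation}
Indeed, $|\phi|\leq5B$. Let $A=\sup|\phi_x|$ and $\tau=(4B)^{-2}$. Duhamel's formula from time $\max\{0,t-\tau\}$ gives $A\leq5B\tau^{-1/2}+2\tau^{1/2}(BA+2B)=20B^2+A/2+1$.

The construction nearly attains this bound, in the following way. Where $w^m$ increases through a given level, we let $\beta$ oscillate, so that $\beta(w^m)$ forms a row of deep wells. We choose $\gamma$ so that two neighboring wells have very different source terms. Then $\phi^{m+1}$ develops a steep transition between them, and $w^{m+1}$ increases through a much higher level. The values of $\beta$ and $\gamma$ at that level have not yet been used, so the step can be repeated.

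\subsection{One step of the construction}\label{sec42}

\begin{definition}\label{def:ramp}
Let $L>0$ and $a\geq1$. A smooth periodic function $w$ on $[0,2]\times\R$ has an \emph{$(L,a)$-ramp} along a continuous curve $\xi:[s,2]\to\R$ if $w(t,\xi(t))=L$ and
\[
aL\leq w_x\leq4aL,\quad|w_t|\leq4a^2L\qquad\text{for }s\leq t\leq2,\quad|x-\xi(t)|\leq\frac1{100a}.
\]
\end{definition}

\begin{proposition}[A ramp produces a higher ramp]\label{prop:step}
There is an absolute constant $q_0$ with the following property. Let $q\geq q_0$ be an integer, let $w$ have an $(L,a)$-ramp along $\xi:[s,2]\to\R$ with $0\leq s\leq1$, and let
\begin{equation}\label{eq:parameters}
\max\{q^5a,q^6\}\leq B\leq\exp(q^{3/2}).
\end{equation}
Let $\beta_-,\gamma_-$ be smooth, with $|\beta_-|\leq B$ and $0\leq\gamma_-\leq2a$. Suppose that $\beta_-$ vanishes and $\gamma_-$ is constant on $[L/2,\infty)$. Then there are smooth $\beta_+,\gamma_+$ such that the following hold for problem \eqref{eq:linear} with $\mu=(\beta_-+\beta_+)(w)$ and $c=(\gamma_-+\gamma_+)(w)$.
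\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item We have $|\beta_+|\leq B$ and $0\leq\gamma_+\leq B$. Both functions vanish on $(-\infty,L/2]$, while $\beta_+=0$ and $\gamma_+=B$ on $[2L,\infty)$. Their $k$-th derivatives are bounded by $C_kB\bigl(q^5B/(aL)\bigr)^k$, where $C_k$ depends only on $k$.
\item The derivative $\phi_x$ has an $(L',B)$-ramp, with $L'=e^{-8}q^{-2}B^2$, along a curve $\xi':[s+5q^{-2},2]\to\R$ satisfying $|\xi'-\xi|\leq3/(qa)$.
\item If $s\leq t'<t\leq2$ and $x\geq\xi(t)+1$, the particle started from $(t,x)$ satisfies $\PP(X_{t-t'}\leq\xi(t'))\leq q^{-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
All constants in $O(\cdot)$ are absolute, and $q_0$ is increased as needed. Put
\[
n=q^2,\qquad\ell=q^2/B,\qquad\delta=q^{-7},\qquad\Theta(z)=\frac{z-L}{aL\ell}.
\]
By \eqref{eq:parameters}, $a\leq q^{-5}B$ and $aL\ell\leq q^{-3}L$.

\medskip\noindent\textit{Step 1: The wells.}
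Fix a smooth nondecreasing function $H$ with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. Choose a smooth, odd, $1$-periodic function $\chi$ such that
\[
0\leq\chi\leq1\text{ on }[0,\tfrac12],\qquad\chi=1\text{ on }[\delta,\tfrac13],\qquad\chi'\leq0\text{ on }[\delta,1-\delta],\qquad|\chi^{(k)}|\leq C_k\delta^{-k}.
\]
Define
\[
\beta_+=B\chi(\Theta)H(\Theta+1)H(n+2-\Theta),\qquad\Gamma_j=BH\bigl((\Theta-j)/\delta\bigr),\quad j=0,\dots,n .
\]
We will take $\gamma_+=\Gamma_j$ for a suitable $j$. Property (a) holds for every choice. Also, $|\mu|\leq B$ everywhere, since $\beta_-$ and $\beta_+$ are never both nonzero.

For $\theta\in[0,n+1]$ and $t\in[s,2]$, let $\zeta_\theta(t)$ be the unique point within $1/(100a)$ of $\xi(t)$ at which $\Theta(w(t,\cdot))=\theta$. It exists because $(n+1)aL\ell\leq L/100$. By Definition~\ref{def:ramp} and the implicit function theorem, these curves are smooth, $\zeta_0=\xi$, and
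\begin{equation}\label{eq:curves}
|\dot\zeta_\theta|\leq4a,\qquad\tfrac14\ell(\theta'-\theta)\leq\zeta_{\theta'}-\zeta_\theta\leq\ell(\theta'-\theta)\quad\text{for }\theta\leq\theta' .
\end{equation}
On $\zeta_\theta$ the drift equals $B\chi(\theta)$. Thus the curves with integer $\theta$ repel the particle, and the regions between them are wells. For $k=0,\dots,n$ and $l=1,2,3$, set
\[
Q_k^l=\bigl\{(t,x):s\leq t\leq2,\ \zeta_{k+l/10}(t)\leq x\leq\zeta_{k+1-l/10}(t)\bigr\},
\]
so that $Q_k^3\subset Q_k^2\subset Q_k^1$. On $Q_k^1$, the drift is nonincreasing in $x$ and $\Gamma_j(w)=B\mathbf 1_{\{k\geq j\}}$.

\medskip\noindent\textit{Step 2: Confinement.}
Let $l\in\{1,2\}$ and start the particle from $(t,x)$ with $t\geq s$ and $x\geq\zeta_{k+(l+1)/10}(t)$. Put $D_r=\zeta_{k+(l+1)/10}(t-r)-X_r$, so that $D_0\leq0$. The drift of $D$ is always at most $B+4a\leq2B$. While $0\leq D\leq\ell/40$, the particle lies between $\zeta_{k+l/10}$ and $\zeta_{k+(l+1)/10}$, so the drift of $D$ is at most $-B+4a\leq-B/2$. By It\^o's formula, $e^{BD}$ therefore has drift at most $\frac52B^2$ until $D$ reaches $\ell/40$. Optional stopping and \eqref{eq:parameters} give
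\begin{equation}\label{eq:confine}
\PP\Bigl(\sup_{r\leq t-s}D_r\geq\ell/40\Bigr)\leq(1+5B^2)e^{-q^2/40}\leq q^{-3}.
\end{equation}
Outside this event the particle stays to the right of $\zeta_{k+l/10}$. Taking $k=0$ proves (c). The reflected argument applies to the right side of each well. Hence a particle started in $Q_k^{l+1}$ remains in $Q_k^l$ for all $r\leq t-s$, except with probability at most $2q^{-3}$.

\medskip\noindent\textit{Step 3: Values in the wells and the choice of $\gamma_+$.}
Let $\psi_j$ solve \eqref{eq:linear} with drift $\mu$, source $\Gamma_j(w)$ and zero initial data. The martingale representation gives
\begin{equation}\label{eq:monotone}
2B\geq\psi_0\geq\psi_1\geq\dots\geq\psi_n\geq0 .
\end{equation}
Put $\bar s=s+q^{-2}$ and $A_{j,k}=\psi_j(\bar s,\zeta_{k+1/2}(\bar s))$.

Start two independent particles from points $(\bar s,x)$ and $(\bar s,x')$ of $Q_k^2$, with $x<x'$. Stop when they meet, when one leaves $Q_k^1$, or at $r=q^{-2}$. Until then they see the same source. Their distance is at most $\ell+W'_r-W_r$, because the drift is nonincreasing on $Q_k^1$. By the reflection principle and Step 2, they fail to meet with probability at most $\ell q+4q^{-3}\leq5q^{-3}$. Optional stopping gives $|\psi_j(\bar s,x)-\psi_j(\bar s,x')|\leq10Bq^{-3}$.

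Now run a particle from $(t,x)\in Q_k^3$ until $r=t-\bar s$. By Step 2,
\begin{equation}\label{eq:wellvalue}
\psi_j(t,x)=A_{j,k}+B(t-\bar s)\mathbf 1_{\{k\geq j\}}+O(Bq^{-3})\qquad\text{for }(t,x)\in Q_k^3,\ t\geq\bar s .
\end{equation}
The numbers $A_{j,k}$ depend on times before $s$, when we have no information about $w$. However, \eqref{eq:monotone} gives $A_{j,j-1}\leq A_{j-1,j-1}$, and therefore
\[
\sum_{j=1}^n(A_{j,j}-A_{j,j-1})\geq A_{n,n}-A_{0,0}\geq-2B .
\]
Fix $j\in\{1,\dots,n\}$ with $A_{j,j}-A_{j,j-1}\geq-2Bq^{-2}$, and set
\[
\gamma_+=\Gamma_j,\qquad\zeta=\zeta_j,\qquad A=A_{j,j-1},\qquad J(t)=A_{j,j}-A_{j,j-1}+B(t-\bar s).
\]
Up to the error in \eqref{eq:wellvalue}, $\psi_j$ equals $A$ in the well to the left of $\zeta$ and $A+J(t)$ in the well to its right. Moreover,
\begin{equation}\label{eq:jump}
Bq^{-2}\leq J(t)\leq4B\qquad\text{for }s+4q^{-2}\leq t\leq2 .
\end{equation}

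\medskip\noindent\textit{Step 4: The transition profile.}
Let $p(y)=\frac12e^{2By}$ for $y\leq0$ and $p(y)=1-\frac12e^{-2By}$ for $y\geq0$. Then $p'$ is Lipschitz, $0<p'\leq B$, and $\frac12p''+B\sgn(y)p'=0$ for $y\neq0$. We claim that
\begin{equation}\label{eq:profile}
\phi(t,x)=A+J(t)\,p(x-\zeta(t))+O(Bq^{-3})\qquad\text{for }s+4q^{-2}\leq t\leq2,\quad|x-\zeta(t)|\leq\ell/20 .
\end{equation}
Since $|\phi-\psi_j|\leq1+4a=O(Bq^{-5})$, it suffices to prove this for $\psi_j$.

By \eqref{eq:curves}, such a point lies strictly between $\zeta_{j-3/10}$ and $\zeta_{j+3/10}$. Start the particle there, and let $\tau$ be the minimum of $q^{-3}$ and the hitting time of these two curves. Then $t-\tau\geq\bar s$. Put $D_r=X_r-\zeta(t-r)$, and denote its drift by $\alpha_r$. Before $\tau$ we have $|D|\leq\ell$ and $|\alpha-\mu|\leq4a$. Also $\mu D\geq0$, and $\mu=B\sgn D$ whenever $|D|>\delta\ell$.

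Write $\tau=\tau_{\rm in}+\tau_{\rm out}$, where $\tau_{\rm in}$ is the time spent in $\{|D|\leq\delta\ell\}$. Define $F$ by $F(0)=0$ and $F'(y)=\max\{-1,\min\{y/(\delta\ell),1\}\}$. It\^o's formula, which applies to functions with Lipschitz derivative, gives
\[
\ell\geq\E F(D_\tau)-F(D_0)\geq(B-4a)\E\tau_{\rm out}+\Bigl(\frac1{2\delta\ell}-4a\Bigr)\E\tau_{\rm in}
\geq\frac B2\,\E\tau_{\rm out}+\frac{q^5B}4\,\E\tau_{\rm in}.
\]
Consequently $\E\tau\leq3\ell/B$, so that $\PP(\tau=q^{-3})\leq3q^5B^{-2}\leq q^{-3}$. Furthermore,
\[
\E\int_0^\tau|\alpha_r-B\sgn D_r|\dd r\leq4a\,\E\tau+B\,\E\tau_{\rm in}\leq16q^{-5}\ell=\frac{16q^{-3}}B .
\]
Applying It\^o's formula to $p$, we conclude that $|\E p(D_\tau)-p(D_0)|\leq16q^{-3}$.

On $\{\tau<q^{-3}\}$ the particle ends in $Q^3_{j-1}$ or $Q_j^3$, with $|D_\tau|\geq3\ell/40$. Thus $p(D_\tau)$ is within $e^{-q^2/10}$ of the indicator that it ends in $Q_j^3$. Both $|J(t)-J(t-\tau)|$ and the integral of the source up to $\tau$ are at most $Bq^{-3}$. Optional stopping and \eqref{eq:wellvalue} now give
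\[
\psi_j(t,x)=A+J(t)\,\E p(D_\tau)+O(Bq^{-3}),
\]
which proves \eqref{eq:profile}.

\medskip\noindent\textit{Step 5: The new ramp.}
Let
\[
\Omega=\bigl\{(t,x):s+5q^{-2}\leq t\leq2,\ -q\leq B(x-\zeta(t))\leq-3\bigr\}.
\]
Fix $(\hat t,\hat x)\in\Omega$ and consider the cylinder $\hat t-B^{-2}\leq t\leq\hat t$, $|x-\hat x|\leq1/B$. In it, $|\zeta(t)-\zeta(\hat t)|\leq4q^{-5}/B$ and $|J(t)-J(\hat t)|\leq1/B$. It follows that $-\ell/20\leq x-\zeta(t)<-\delta\ell$ throughout the cylinder. There $\mu=-B$, and $c$ is a constant in $[0,2a]$. The function
\[
E(t,x)=\phi(t,x)-A-c\,(t-\hat t)-\tfrac12J(\hat t)e^{2B(x-\zeta(\hat t))}
\]
therefore solves $E_t=\frac12E_{xx}-BE_x$ in the cylinder, and $E=O(Bq^{-3})$ by \eqref{eq:profile}.

In the variables $(B^2t,Bx)$, this is a fixed constant-coefficient equation on a cylinder of fixed size. Interior estimates \cite{LSU68} bound each derivative at the top center by a constant times $\sup|E|$. Writing $G(t,x)=BJ(t)e^{2B(x-\zeta(t))}$ and using $B^2q^{-3}=e^8L'/q$, we obtain on $\Omega$
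\begin{equation}\label{eq:derivatives}
\phi_x=G+O(L'/q),\qquad\phi_{xx}=2BG+O(BL'/q),\qquad\phi_{xt}=O(B^2L'/q).
\end{equation}

Define $x^*(t)$ by $G(t,x^*(t))=L'$. By \eqref{eq:jump}, $B(x^*-\zeta)\in[-4-\log(2q),-4]$. The strip $|x-x^*(t)|\leq1/(50B)$ is thus contained in $\Omega$, and $e^{-1/25}\leq G/L'\leq e^{1/25}$ on it. For large $q$, \eqref{eq:derivatives} gives
\[
BL'\leq\phi_{xx}\leq4BL',\qquad|\phi_{xt}|\leq4B^2L'
\]
on this strip, and $\phi_x-L'$ has opposite signs at $x^*\pm1/(100B)$. Its unique zero $\xi'(t)$ between these points depends continuously on $t$, and $\phi_x$ has an $(L',B)$-ramp along $\xi'$. Finally, $|\xi'-\xi|\leq(n+1)\ell+q/B\leq3/(qa)$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:divergence}}\label{sec43}

\noindent\textit{Part 1: Construction of the drift.}
Take $q_0$ to be a large integer, and for $m\geq1$ define
\[
q_m=q_0+m,\qquad B_m=(q_m!)^5,\qquad a_{m+1}=B_m,\qquad L_{m+1}=e^{-8}q_m^{-2}B_m^2,\qquad s_{m+1}=s_m+5q_m^{-2},
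\]
with $a_1=1$, $L_1=1/4$ and $s_1=0$. Then \eqref{eq:parameters} holds for $(q_m,a_m,B_m)$, and
\[
s_m\leq1,\qquad4L_m\leq L_{m+1},\qquad\sum_{k<m}B_k\leq2a_m .
\]
Let $\phi^1=e^{-t/2}\sin x$ and $\xi_1(t)=-\arccos(e^{t/2}/4)$ for $t\in[0,2]$, so that $\xi_1\in[-\frac32,-\frac12]$. On this curve, $w^1=1/4$ and $w^1_x=(e^{-t}-1/16)^{1/2}>0.26$. Since $|w^1_x|$, $|w^1_{xx}|$ and $|w^1_t|$ are at most $1$, the function $w^1$ has an $(L_1,a_1)$-ramp along $\xi_1$.

Suppose that $w^m$ has an $(L_m,a_m)$-ramp along $\xi_m:[s_m,2]\to\R$. Apply Proposition~\ref{prop:step} with $q=q_m$, $B=B_m$, $\beta_-=\sum_{k<m}\beta_k$ and $\gamma_-=\sum_{k<m}\gamma_k$. These sums are admissible by (a) and the inequalities above. Call the outputs $\beta_m$, $\gamma_m$, $\phi^{m+1}$ and $\xi_{m+1}$. Property (b) continues the induction. The locally finite sums
\[
\beta=\sum_{m\geq1}\beta_m,\qquad\gamma=\sum_{m\geq1}\gamma_m
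\]
are smooth and vanish at $0$, and $\gamma\geq0$.

We must check that later terms do not affect earlier iterates. We have $|w^1|\leq1\leq L_2/2$. For $m\geq2$, \eqref{eq:upper} gives
\[
|w^m|\leq42B_{m-1}^2=42q_m^{-10}B_m^2\leq L_{m+1}/2\qquad\text{on }[0,2]\times\R .
\]
Hence $\beta_k(w^m)=\gamma_k(w^m)=0$ there for all $k>m$. The constructed functions $\phi^m$ are therefore the restrictions to $t\in[0,2]$ of the iterates \eqref{eq:cont} for the full coefficients $\beta,\gamma$.

\medskip\noindent\textit{Part 2: Verification of the assumptions.}
The drift is bounded for $z_2\leq L_2/2$. If $m\geq2$ and $L_m/2\leq z_2\leq L_{m+1}/2$, then $\log z_2\geq q_m$ and
\[
|b(z)|\leq3B_m=3e^4q_m^5q_{m-1}\sqrt{L_m}\leq C\sqrt{z_2}\,\log^6z_2 .
\]
This proves $(\mathrm G_6)$. For $m\geq2$ and $k\geq1$, property (a) bounds the $k$-th derivatives of $\beta_m$ and $\gamma_m$ by
\[
C_kB_m(q_m^{10}/L_m)^k\leq C_kB_m(e^8q_m^{22}B_m^{-2})^k,
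\]
which tends to zero as $m\to\infty$. These derivatives vanish outside the disjoint intervals $(L_m/2,2L_m)$. Hence all derivatives of $\beta$ and $\gamma$ of positive order are bounded, and Assumptions~\ref{ass1}--\ref{ass3} hold.

The function $u=x_1+\phi(T-t,x_2)$ solves \eqref{eq:pde} if $\phi_t=\frac12\phi_{xx}+\mathcal H(\phi_x)$ and $\phi(0,\cdot)=\sin$, where $\mathcal H(z)=z\beta(z)+\gamma(z)$. Its derivative $w=\phi_x$ solves the periodic viscous conservation law $w_t=\frac12w_{xx}+\mathcal H'(w)w_x$. The maximum principle gives $|w|\leq1$, so the local smooth solution extends to all times \cite{LSU68}. This verifies Assumption~\ref{ass4}.

\medskip\noindent\textit{Part 3: The limit $h\to0$ for fixed $m$.}
Fix $T$. Put $U^m(t,x)=x_1+\phi^m(T-t,x_2)$ and $\nu^m=b(\nabla U^m)$. We claim that, for each $m$, the drift $\mu^{\pi,m}$ is bounded uniformly in $h$ and lies within $O(\sqrt h)$ of the grid values of $\nu^m$ in $\|\cdot\|_*$. Here the constants may depend on $m$ and $T$.

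For $m=0$ both drifts vanish. If the claim holds for $m$, then Lemma~\ref{lem:gradient} bounds $v^{\pi,m+1}$ uniformly in $h$. Lemmas~\ref{lem:stability} and~\ref{lem:consistency}(ii) show that $(u^{\pi,m+1},v^{\pi,m+1})$ is within $O(\sqrt h)$ of $(U^{m+1},\nabla U^{m+1})$. Since $b$ is Lipschitz, the claim follows for $m+1$. Consequently, for $m\geq1$,
\begin{equation}\label{eq:limit}
\lim_{h\to0}\bigl(Y_0^{\pi,m},\widehat Z_0^{\pi,m}\bigr)=(U^m,\nabla U^m)(0,x_0),\qquad
\liminf_{h\to0}\Err(\pi,m)\geq\sup_{r\leq T}\E|X_r-X^m_r|^2 .
\end{equation}
Here $X$ is the solution of \eqref{eq:fbsde}, $X^m$ is the diffusion with drift $\nu^{m-1}$ started at $x_0$, and the second assertion uses Lemma~\ref{lem:consistency}(iii).

\medskip\noindent\textit{Part 4: Proof of (i).}
By property (b), the curves $\xi_m$ converge on $[1,2]$ to a curve $\xi_\infty$, and
\[
|\xi_\infty-\xi_m|\leq\sum_{k\geq m}\frac3{q_ka_k}\leq\frac1{200a_m}.
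\]
Definition~\ref{def:ramp} then shows that $w^m(t,\cdot)\geq L_m/2$ on $[\xi_\infty(t)-1/(200a_m),\xi_\infty(t)]$. Also $\phi^m\geq-1$, because $\gamma\geq0$. For $t\in[1,2]$ and $m\geq2$, it follows that
\[
\phi^m(t,\xi_\infty(t))\geq\frac{L_m}{400a_m}-1=\frac{(q_{m-1}!)^5}{400e^8q_{m-1}^2}-1\geq m!,\qquad w^m(t,\xi_\infty(t))\geq\frac{L_m}2\geq m!\,.
\]
Take $x_0=(0,\xi_\infty(T))$ in \eqref{eq:limit}.

\medskip\noindent\textit{Part 5: Proof of (ii).}
Fix $t\in(1,\min\{T,2\})$ and put $r_1=T-t$ and $r_2=T-1$, so that $0<r_1<r_2$. The exact forward process has bounded drift. By Girsanov's theorem, its second coordinate satisfies
\[
c_0\coloneqq\PP\bigl((X_{r_1})_2\geq2,\ (X_{r_2})_2\leq-3\bigr)>0 .
\]
All curves $\xi_m$ take values in $[-2,0]$ on $[1,2]$. On $[r_1,r_2]$, the second coordinate of $X^{m+1}$ is a particle with drift $\beta(w^m)$. Property (c) and the Markov property give
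\[
\PP\bigl((X^{m+1}_{r_1})_2\geq1,\ (X^{m+1}_{r_2})_2\leq-2\bigr)\leq q_m^{-3}.
\]
With probability at least $c_0-q_m^{-3}$, the two processes thus differ by at least $1$ at one of the times $r_1,r_2$. By \eqref{eq:limit}, the iterated lower limit in (ii) is at least $c_0/2$.

\medskip\noindent\textit{Part 6: Proof of (iii).}
Let $\widetilde b$ be obtained from $b$ by clipping $z_2$ to $[-2,2]$. It is bounded and Lipschitz, and it has the same exact solution, since $|\phi_x|\leq1$. For small $h$, Theorem~\ref{thm:iteration} provides a fixed point $(u^\pi,v^\pi)$ for $\widetilde b$, which satisfies \eqref{eq:fielderror}. For either drift and $m\geq1$, the functions $u_i^{\pi,m}-x_1$ and $v_i^{\pi,m}$ are periodic functions of $x_2$ alone. On such functions $\|\cdot\|$ and $\|\cdot\|_*$ are equivalent. Hence the second component of $v^\pi$ lies in $[-2,2]$ for small $h$, and $(u^\pi,v^\pi)$ is also a fixed point for $b$.

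Fix such an $h$. We show by backward induction on $i$ that the iterates for $b$ converge uniformly to this fixed point. Suppose that $\|u_{i+1}^{\pi,m}-u^\pi_{i+1}\|\to0$, as is trivially true for $i=N-1$. By \eqref{eq:kernel}, $\bar u_i^{\pi,m}-\bar u_i^\pi$ and its gradient tend to zero uniformly. From \eqref{eq:gauss}, and \eqref{eq:gradient} for the fixed point,
\[
\|v_i^{\pi,m}-v_i^\pi\|\leq o(1)+Ch\|\nabla^2\bar u_i^\pi\|\,\|v_i^{\pi,m-1}-v_i^\pi\|\leq o(1)+C\sqrt h\,\|v_i^{\pi,m-1}-v_i^\pi\|
\]
as $m\to\infty$, where $C$ does not depend on $h$. If $C\sqrt h<1$, then $v_i^{\pi,m}\to v_i^\pi$ uniformly, and \eqref{eq:gauss} gives $u_i^{\pi,m}\to u_i^\pi$ uniformly. This completes the induction. By \eqref{eq:fielderror} and \eqref{eq:transfer}, $\limsup_{m\to\infty}\Err(\pi,m)\leq C\langle x_0\rangle^2h$. \qed

\section{Conclusion}\label{sec5}

For Lipschitz FBSDEs with additive, uniformly elliptic noise and a drift bounded in $(t,x,y)$, the largest power of $|z|$ that guarantees convergence of the Markovian iteration on all horizons and in all dimensions, uniformly in the step size, is $1/2$. Above this power, the iterates can blow up even though the decoupling field is smooth. They do so through values of $Z$ that the exact solution never takes. In our example, clipping $Z$ inside the drift leaves the solution unchanged and restores the bound \eqref{eq:total}.

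The range $1/2<\kappa<6$ in \eqref{eq:growth} remains open. The example also uses a second coordinate, in which $g$ grows linearly. We have not determined whether divergence can occur in one space dimension, or when $g$ and $f(\cdot,\cdot,0,0)$ are bounded.

\appendix
\section{Proofs of auxiliary results}

\subsection{One backward step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\delta$ for the difference between the two sets of data. The constant $1$ and the components of $h^{-1/2}\Delta W_i$ are orthonormal in $L^2$. Bessel's inequality gives $|\E\delta\eta|^2+h|\delta z|^2\leq\E|\delta\eta|^2$. By the Lipschitz bound on $f$ and the Cauchy--Schwarz inequality,
\[
(1-Kh)|\delta y|\leq|\E\delta\eta|+Kh|\delta z|+Kh|\delta x|\leq(1+K^2h)^{1/2}\|\delta\eta\|_{L^2}+Kh|\delta x| .
\]
Since $Kh\leq1/2$, the claim follows.
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
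(i) The function $U$ has linear growth, so the equation gives $|\partial_tU|\leq C\langle x\rangle$. Thus $U$ is regular. Comparing $\nabla U$ with difference quotients of step $r=|t-s|^{1/2}$, we obtain
\[
|\nabla U(t,x)-\nabla U(s,x)|\leq Cr+C\langle x\rangle|t-s|/r\leq C\langle x\rangle|t-s|^{1/2}.
\]
Hence $\nabla U$ is regular, and so is $V$ by Assumption~\ref{ass3}.

(ii) Let $X$ be the diffusion with drift $\nu$ started from $x$ at time $t_i$, and put $\widehat X=x+h\nu(t_i,x)+\sigma_i\Delta W_i$. By (i),
\[
|\E\nabla U(t_{i+1},\widehat X)\,\sigma_i-V(t_i,x)|\leq C\langle x\rangle\sqrt h,
\]
which bounds the first residual. It\^o's formula and the regularity of $f(t,x,U,V)$ give
\[
U(t_i,x)=\E U(t_{i+1},X_{t_{i+1}})+hf\bigl(t_i,x,U(t_i,x),V(t_i,x)\bigr)+O(\langle x\rangle h^{3/2}).
\]
The difference
\[
D=X_{t_{i+1}}-\widehat X=\int_{t_i}^{t_{i+1}}\bigl(\nu(t,X_t)-\nu(t_i,x)\bigr)\dd t+\int_{t_i}^{t_{i+1}}(\sigma(t)-\sigma_i)\dd W_t
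\]
satisfies $|\E D|\leq C\langle x\rangle h^{3/2}$ and $\|D\|_{L^2}\leq Ch$. Since $\nabla U$ is Lipschitz in $x$,
\[
\bigl|U(t_{i+1},X_{t_{i+1}})-U(t_{i+1},\widehat X)-\nabla U(t_{i+1},x)D\bigr|\leq C\bigl(|X_{t_{i+1}}-x|+|\widehat X-x|\bigr)|D| .
\]
Taking expectations shows that $X_{t_{i+1}}$ can be replaced by $\widehat X$ at a cost $O(\langle x\rangle h^{3/2})$. This bounds the second residual.

(iii) Both drifts are bounded. Hence $\E\langle\widehat X_i\rangle^2\leq C\langle x_0\rangle^2$ and $\E\sup_{t\in[t_i,t_{i+1}]}|X_t-X_{t_i}|^2\leq Ch$. For $t\in[t_i,t_{i+1}]$,
\[
|\nu(t,X_t)-\mu_i(\widehat X_i)|\leq C|X_t-\widehat X_i|+C\langle\widehat X_i\rangle(\sqrt h+\varepsilon).
\]
The accumulated difference of the noise terms has second moment at most $Ch$. The discrete Gronwall inequality gives the claim.
\end{proof}

\end{document}
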